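# Coupled Laplacian Systems with Algebraic Coupling Matrices: A Dichotomy between PMHSS Iteration and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PMHSS iteration solves $(W+\imath T)x=b$ at a mesh-independent rate through real solves with $W+T$. We determine how far this principle extends. Fix complex $p\times p$ matrices $C_1,\dots,C_d$ with algebraic entries; they may be non-Hermitian, indefinite or singular. Consider the nonsingular systems with matrix $\sum_j C_j\otimes K_j$, where the $K_j$ are $n\times n$ grounded Laplacians of arbitrary weighted graphs. Assuming that at least one such system exists, we prove a dichotomy. If the $C_j$ satisfy an explicit finite-dimensional condition, a block PMHSS iteration converges with a factor independent of the $K_j$, and the systems can be solved in a nearly linear expected number of arithmetic operations. Otherwise every nonsingular sparse linear system reduces to one of these systems, with logarithmic overhead in size and polynomial overhead in conditioning and accuracy. In the second case, methods built from products and solves with nonnegative combinations of $I,K_1,\dots,K_d$ need $\Omega(\sqrt n)$ steps in the worst case to reach inverse-polynomial accuracy on polynomially conditioned systems. In the first case $O(\log n)$ steps suffice.

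**Keywords:** PMHSS iteration, coupled linear system, graph Laplacian, robust preconditioning, complexity dichotomy.

**AMS(MOS) Subject Classifications:** 65F08, 65F10, 65F50, 68Q17.

## 1 Introduction

We are concerned with systems of linear equations

$$Ax=b,\qquad A=\sum_{j=1}^d C_j\otimes K_j, \tag{1.1}$$

where $\Gamma=(C_1,\dots,C_d)$ is a fixed family of *coupling matrices* in $\mathbb C^{p\times p}$, and the $K_j\in\mathbb R^{n\times n}$ are large, sparse, symmetric and positive semidefinite. Such systems describe $p$ coupled fields in a medium made of $d$ materials.

By a *Laplacian* we mean a real symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums. Five-point diffusion matrices and lumped mass matrices are examples. When all $K_j$ are Laplacians, we call (1.1) a *$\Gamma$-system* of order $n$. The family $\Gamma$ is *regular* if some $\Gamma$-system is nonsingular. It is *algebraic* if its entries are algebraic numbers, as floating-point data always are.

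The family $\Gamma=(1,\imath)$, with $\imath=\sqrt{-1}$, gives the complex symmetric matrices $A=W+\imath T$. For these, Bai, Benzi and Chen introduced the MHSS iteration [3] and its preconditioned variant PMHSS [4]. The parameter-free form of the latter is as follows.

**Method 1.1. (The PMHSS Iteration Method)**
*Starting from any $x^{(0)}\in\mathbb C^n$, compute*

$$x^{(k+1)}=x^{(k)}+\frac{1-\imath}{2}\,(W+T)^{-1}\big(b-Ax^{(k)}\big),\qquad k=0,1,2,\dots.$$

It is shown in [4] that the convergence factor is at most $\sqrt2/2$ for all symmetric positive semidefinite $W$ and $T$ with $A$ nonsingular. A coupled problem is thus reduced to a real positive definite one, whatever the mesh and the coefficients. Related reductions are given in [2], and in [5] for distributed control problems. Together with the solver of Spielman and Teng [19], Method 1.1 runs in nearly linear time when $W$ and $T$ are Laplacians.

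Two questions arise. Which couplings admit such a reduction? When there is none, can a fast solver be found by other means?

The closest earlier work on the second question is that of Kyng and Zhang [16]. They proved that several particular positive semidefinite classes, including two-commodity Laplacians and two-dimensional trusses, are as hard as general sparse systems. Augenstein [1] recently obtained a universality result for Maxwell's equations. Connection Laplacians, by contrast, have nearly linear solvers [15]. No nearly linear solver is known for general sparse systems; see [13] for recent bounds.

For the first question, a standard sufficient condition is coercivity after a change of test variables [9]. In addition, Klep, Pascoe and Volčič [14] and Volčič [20] gave positivity certificates for pencils that are invertible on all Hermitian tuples, or on all tuples with positive definite imaginary parts. Those certificates concern invertibility alone, and their arguments are not restricted to Laplacians.

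In this paper we classify all regular algebraic families. We define a block PMHSS iteration and the class of *PMHSS families* to which it applies. We then show that a fast solver for any regular algebraic family outside this class would be a fast solver for all nonsingular sparse systems. We also prove an unconditional lower bound for these families, for methods built from real solves with combinations of the $K_j$. For example, all Laplacian systems $(W+\imath T)z=b$ are easy, but the Laplacian systems

$$(W+\imath T)z+K\,\mathrm{Re}\,z=b \tag{1.2}$$

are already as hard as general sparse systems.

The main difficulty is that no symmetry or definiteness is assumed. The central step, Theorem 3.3, derives sectoriality of the coupling matrices from the absence of resonances in finite networks.

Section 2 describes the iteration and the notions of hardness. Section 3 proves the dichotomy, Section 4 gives explicit criteria and examples, and Section 5 discusses the scope of the results.

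## 2 The Block PMHSS Iteration Method

Norms are Euclidean, $\rho(\cdot)$ is the spectral radius, $\mathbf e_v$ is a unit coordinate vector, and $\mathrm H(B)=\frac12(B+B^*)$. We call $B$ *accretive* if $\mathrm H(B)\succeq0$, and *sectorial* if in addition $\operatorname{null}(\mathrm H(B))=\operatorname{null}(B)$.

The letter $c$ denotes positive constants that depend only on $\Gamma$ and may change between occurrences. We count exact arithmetic operations and comparisons, and regard data depending only on $\Gamma$ as precomputed. The *size* of (1.1) is $n$ plus the number of nonzero entries of the $K_j$. Its conditioning is measured by

$$\chi=2+\|A^{-1}\|\,\|K_1+\dots+K_d\|.$$

**Definition 2.1.** $\Gamma$ is a *PMHSS family* if there are nonsingular $U,V\in\mathbb C^{p\times p}$ and diagonal matrices $D_j$ with entries in $\{0,1\}$ such that the following holds. The matrices $UC_jV$ are block upper triangular for a common partition, and their block diagonal parts $\widehat C_j$ satisfy

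$$\widehat C_j=D_j\widehat C_jD_j\qquad\text{and}\qquad \sigma:=\max_j\|D_j-\widehat C_j\|<1. \tag{2.1}$$

**Method 2.1. (The Block PMHSS Iteration Method)**
*Let $P=\sum_jD_j\otimes K_j$. Starting from any $x^{(0)}$, compute*

$$x^{(k+1)}=x^{(k)}+(V\otimes I)P^{-1}(U\otimes I)\big(b-Ax^{(k)}\big),\qquad k=0,1,2,\dots.$$

Applying $P^{-1}$ amounts to $p$ independent solves, each with a sum of some of the $K_j$. For $\Gamma=(1,\imath)$, the choice $U=(1-\imath)/2$ and $V=D_1=D_2=1$ gives Method 1.1, with $\sigma=\sqrt2/2$.

We use two notions of hardness. The first places no restriction on the solver.

**Definition 2.2.** $\Gamma$ is *universal* if the following holds for some $c$. Let $M\in\mathbb R^{N\times N}$ be nonsingular with $m$ nonzero entries. Let $g\in\mathbb R^N$, $\kappa\ge\|M\|\|M^{-1}\|$ and $0<\varepsilon\le\frac12$ be given, and put $\Lambda=m\kappa/\varepsilon$. Then in $O(m\log\Lambda)$ operations one can construct a nonsingular $\Gamma$-system $Ax=b$ such that:

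- its size is $O(m\log\Lambda)$, and $\chi\le\Lambda^c$;
- from any $\widetilde x$ with $\|\widetilde x-x\|\le\Lambda^{-c}\|x\|$, one obtains in $O(N)$ operations a vector $\widetilde y$ with $\|\widetilde y-M^{-1}g\|\le\varepsilon\|M^{-1}g\|$.

Thus, if a universal family can be solved in time $(\text{size})^\theta$ for some $\theta\ge1$, up to factors polylogarithmic in size, conditioning and accuracy, then so can all nonsingular sparse systems.

**Definition 2.3.** A *real-solve method* maintains a subspace of $\mathbb C^n$, initially spanned by the real and imaginary parts of the $p$ components of $b$. A step selects a real vector $u$ in the subspace and a matrix $K=t_0I+\sum_jt_jK_j$ with $t_0,\dots,t_d\ge0$. It adjoins either $Ku$ or, if $K$ is nonsingular, $K^{-1}u$. The $p$ components of the output must lie in the final subspace. All choices may depend arbitrarily on the data.

This covers MHSS, Methods 1.1 and 2.1, and their Krylov accelerations, with parameters that may change at every step.

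## 3 Theoretical Results

We first extend the convergence theorem of [4] to PMHSS families.

**Theorem 3.1.** *Let $\Gamma$ be a PMHSS family, let the $K_j$ be real symmetric positive semidefinite, and let $A$ be nonsingular. For $0<\varepsilon\le\frac12$ the following statements hold.*

*(i) $P$ is positive definite, and the iteration matrix $L$ of Method 2.1 satisfies $\rho(L)\le\sigma$. Moreover, $\|L^k\|\le\varepsilon$ for $k\ge c\log(\chi/\varepsilon)$.*

*(ii) If the $K_j$ are Laplacians and the size is $m$, then (1.1) can be solved to relative error $\varepsilon$ in $O(m\log^c m\,\log^2(\chi/\varepsilon))$ expected operations, given $\chi$ or an upper bound used in its place.*

*Proof.* We may assume that $U=V=I$ and $\|\sum_jK_j\|=1$, so that $\|P\|\le1$. Let $\widehat A=\sum_j\widehat C_j\otimes K_j$. Its inverse is the block diagonal part of $A^{-1}$, so $\|\widehat A^{-1}\|\le\chi$. With $G_j=D_j\otimes K_j^{1/2}$ we have

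$$P=\sum_jG_j^*G_j,\qquad P-\widehat A=\sum_jG_j^*\big((D_j-\widehat C_j)\otimes I\big)G_j.$$

The Cauchy–Schwarz inequality gives

$$|y^*(P-\widehat A)x|\le\sigma\|P^{1/2}x\|\,\|P^{1/2}y\|.$$

Hence $\|\widehat Ax\|\le2\|P^{1/2}x\|$, so $P\succ0$ and $\|P^{-1}\|\le4\chi^2$.

Write $P^{1/2}LP^{-1/2}=L_0+L_1$, with $L_0$ block diagonal and $L_1$ strictly block upper triangular. Then $\|L_0\|\le\sigma$ and $\|L_1\|\le c\chi^2$. Any product of these two matrices that contains $p$ factors $L_1$ vanishes. Therefore

$$\|L^k\|\le2\chi\sum_{i=0}^{\min(k,p-1)}\binom ki\sigma^{k-i}(c\chi^2)^i,$$

which proves (i). It also shows that $\Sigma:=\sum_{k\ge0}\|L^k\|\le\chi^c$.

For (ii), the algorithm of [19] solves a symmetric diagonally dominant system of size $m$ to relative energy-norm error $\delta$ in $O(m\log^cm\log(1/\delta))$ expected operations. Use it to apply $P^{-1}$, starting from $x^{(0)}=0$. The errors then satisfy $u_{k+1}=Lu_k+r_k$ with $\|r_k\|\le c\delta\chi^3\|u_k\|$. If $c\delta\chi^3\Sigma\le\frac12$, induction gives $\|u_k\|\le2\Sigma\|u_0\|$, and hence

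$$\|u_k-L^ku_0\|\le2c\delta\chi^3\Sigma^2\|u_0\|.$$

It suffices to take $\delta$ equal to $\varepsilon$ divided by a fixed power of $\chi$. □

The main result is the converse.

**Theorem 3.2.** *Let $\Gamma$ be regular and algebraic, and suppose that it is not a PMHSS family. Then the following statements hold.*

*(i) $\Gamma$ is universal.*

*(ii) There are a constant $c$ and nonsingular $\Gamma$-systems of arbitrarily large order $n$, with $\chi\le n^c$, on which every real-solve method needs at least $\sqrt n/c$ steps to reach relative error $n^{-c}$.*

The proof occupies the rest of this section. We first show that a *resonance* makes a family universal. We then show that a family without resonances has sectorial diagonal blocks. Finally, the null spaces of these blocks decide between the two alternatives.

A *network* is a finite multigraph on vertices $0,1,\dots,n$, where $0$ is the *ground*. Each edge $e$ has a type $j(e)$, a weight $w_e\ge0$ and an arbitrary orientation. View $x\in\mathbb C^p\otimes\mathbb C^n$ as a potential with values $x_v\in\mathbb C^p$ and $x_0=0$, and let $\nabla_ex$ be its difference along $e$. The matrices of $\Gamma$-systems are exactly those given by

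$$y^*A(w)x=\sum_ew_e\,(\nabla_ey)^*C_{j(e)}\nabla_ex. \tag{3.1}$$

Choosing another vertex as the ground is a unimodular change of variables and preserves $\det A(w)$.

The *complete network* has one edge of each type between every two vertices. Its determinant $f_n(w)$ is a homogeneous polynomial. If its weights are allowed to be arbitrary real numbers, the $K_j$ range over all real symmetric matrices.

We call $\Gamma$ *nonresonant* if for every $n$ there is a constant $c_n$ such that

$$|f_n(w')|\le c_n|f_n(w)|\qquad\text{whenever } w>0\text{ and }\tfrac12w\le w'\le2w. \tag{3.2}$$

Otherwise $\Gamma$ is *resonant*. By continuity and by merging parallel edges, (3.2) extends to every fixed network. By iteration, the ratio $2$ may be replaced by any fixed ratio.

For a nonzero polynomial $f$ and an integer vector $a$, put $t^aw=(t^{a_e}w_e)_e$. The *initial form* $f^a\not\equiv0$ is defined by

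$$f(t^aw)=t^\nu\big(f^a(w)+O(t)\big),\qquad t\to0.$$

The next lemma is a known type of Newton polytope estimate; compare [17].

**Lemma 3.1.** *A nonzero polynomial satisfies an inequality of the form (3.2) if and only if none of its initial forms has a zero with all coordinates positive.*

*Proof.* Inequality (3.2) passes to each initial form. An initial form with a positive zero would then vanish on an open set, which is impossible.

Conversely, write $f=\sum_\alpha f_\alpha w^\alpha$ with all $f_\alpha\ne0$. If $|f(w)|/\max_\alpha w^\alpha$ is bounded away from zero, then (3.2) holds. Otherwise this ratio tends to zero along a sequence $w_k>0$. After passing to a subsequence, the maximum is attained at a fixed $\beta$, and $w_k^{\alpha-\beta}\to m_\alpha\in[0,1]$ for every $\alpha$. Let $F=\{\alpha:m_\alpha>0\}$.

Write $\log w_k=u_k-a_k$, with $u_k\in\operatorname{span}(F-\beta)$ and $a_k$ orthogonal to this span. Then $u_k$ converges to some $u$, and $\langle\alpha-\beta,a_k\rangle\to+\infty$ for $\alpha\notin F$. Thus the rational linear system

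$$\langle\alpha-\beta,a\rangle=0\quad(\alpha\in F),\qquad \langle\alpha-\beta,a\rangle>0\quad(\alpha\notin F)$$

has a real solution, and hence an integer solution $a$. For this $a$,

$$f^a(\exp u)=\exp\langle\beta,u\rangle\sum_\alpha f_\alpha m_\alpha=0.\qquad\square$$

**Lemma 3.2.** *Every resonant family is universal.*

*Proof.* By Lemma 3.1, some $f=f_n\not\equiv0$ has an initial form $f^a$ with a positive zero. Move from that zero to a positive point where $f^a\ne0$, changing one coordinate at a time. This yields $w>0$ and an edge $e$ such that $h(z)=f^a(w+z\mathbf e_e)$ is a nonzero polynomial with a zero of order $r\ge1$ at the origin.

By homogeneity we may assume that $a_e=0$ and $w_e=1$. After changing the ground, $e$ joins $0$ to a vertex $v$. Put

$$G=C_{j(e)}\otimes\mathbf e_v\mathbf e_v^T,\qquad F_t(z)=A(t^aw)+zG,\qquad \psi_t(z)=\operatorname{tr}\big(F_t(z)^{-1}G\big).$$

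Then $\det F_t(z)=t^\nu(h(z)+tq(t,z))$ for a polynomial $q$, and $\psi_t$ is the logarithmic derivative of this determinant. When $|z|$ and $t|z|^{-r}$ are sufficiently small, it follows that

$$|\det F_t(z)|\ge t^\nu|z|^r/c,\qquad \Big|\frac{z\psi_t(z)}r-1\Big|\le c\big(|z|+t|z|^{-r}\big). \tag{3.3}$$

We shall substitute a matrix for $z$. Scale $My=g$ so that the largest entry of $M$ has modulus one. Replacing $M$ by $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$, we may assume that $M$ is symmetric, with absolute row sums at most $m$ and $\|M^{-1}\|\le\kappa$. Split it entrywise into positive and negative parts, $M=M_+-M_-$. In the manner of Gremban's doubling [12], set

$$Z=-\frac{\delta}{3m}\begin{pmatrix}M_-+mI&M_++mI\\M_++mI&M_-+mI\end{pmatrix},$$

where $\delta$ is a sufficiently small constant multiple of $\varepsilon$.

Up to the factor $\delta/(3m)$, this matrix acts as $M$ on vectors $(y,-y)$ and as $-(M_++M_-+2mI)$ on vectors $(y,y)$. Its eigenvalues therefore have moduli in $[\delta/(3m\kappa),\delta]$. It suffices to approximate $Z^{-1}g'$, where $g'=(g,-g)$. Note also that $I+Z$ is a Laplacian.

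Take $t=\delta(\delta/(3m\kappa))^r$ and

$$\mathcal A=A(t^aw)\otimes I+G\otimes Z.$$

This is the matrix of a $\Gamma$-system of size $O(m)$. Indeed, its network consists of copies of the fixed network with $e$ removed, together with the Laplacian $I+Z$, of type $j(e)$, on the copies of $v$.

The matrix $\mathcal A$ is unitarily similar to the direct sum of the $F_t(z)$ over the eigenvalues $z$ of $Z$. Its weights are at most $\Lambda^c$, and (3.3) and Cramer's rule give $\|\mathcal A^{-1}\|\le\Lambda^c$. Moreover,

$$\frac1r\psi_t(Z)g'=\frac1r\sum_{i=1}^p(\mathbf e_i\otimes\mathbf e_v\otimes I)^T\mathcal A^{-1}\big(C_{j(e)}\mathbf e_i\otimes\mathbf e_v\otimes g'\big).$$

By (3.3), this vector approximates $Z^{-1}g'$ with relative error $O(\delta)$. The $p$ systems on the right form a single $\Gamma$-system by disjoint union. Its solution has norm at most $\Lambda^c\|g'\|$, whereas $\|Z^{-1}g'\|\ge\|g'\|$. A relative accuracy that is inverse-polynomial in $\Lambda$ therefore suffices. □

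To study nonresonant families, we must turn identities between small matrices into exact null vectors of finite networks. The following lemma does this by applying the differentiation formula for box splines [10] on a lattice attached to a number field.

**Lemma 3.3.** *Let $\xi_k,\eta_k\in\mathbb C^p$ be finitely many vectors with $\sum_k\eta_k\xi_k^*=0$, where the $\xi_k$ are nonzero and algebraic. Then there is a finite connected multigraph with a potential $x$, edge labels $k(e)$, weights $w_e>0$ and nonzero numbers $\tau_e\in\mathbb C$ such that every label occurs and*

$$\nabla_ex=\tau_e\xi_{k(e)},\qquad \sum_ew_e\tau_e(\nabla_ey)^*\eta_{k(e)}=0\quad\text{for every potential }y. \tag{3.4}$$

*Proof.* Append the pairs $(\imath\xi_k,\imath\eta_k)$ to the list; the factor $\imath$ will be absorbed in $\tau_e$. For the enlarged list, $\sum_k\eta_k\operatorname{Re}(\xi_k^*u)=0$ for all $u\in\mathbb C^p$. Regard the $\xi_k$ as vectors in $\mathbb R^{2p}$, with coordinates $[\xi_k]_i$. Then

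$$\sum_k[\xi_k]_i\,\eta_k=0,\qquad i=1,\dots,2p. \tag{3.5}$$

Let $\mathbb F\subset\mathbb R$ be a number field containing these coordinates. The real algebra $\mathbb F_{\mathbb R}=\mathbb F\otimes_{\mathbb Q}\mathbb R$ splits as $\mathbb R\times\mathbb F'$, in such a way that the natural embedding $\iota:\mathbb F\to\mathbb F_{\mathbb R}$ has first coordinate $a\mapsto a$. The element $\theta=(1,0)$ satisfies $\theta\,\iota(a)=a\theta$ for $a\in\mathbb F$.

There are positive numbers $t_l\in\mathbb F$ and positive reals $\gamma_l$ with

$$\theta=\sum_l\gamma_l\,\iota(t_l).$$

To see this, take the basis $(1,v_l)$ of $\mathbb F_{\mathbb R}$, where the $v_l$ are the vertices of a simplex centered at the origin of $\mathbb F'$. The coordinates of $\theta$ in this basis are positive. Now perturb the basis slightly into the dense set $\iota(\mathbb F)$.

In the real vector space $\mathbb F_{\mathbb R}^{2p}$, put $z_{kl}=\iota(t_l\xi_k)$. These are rational points of the space, so they generate a discrete group $\mathcal Z$. They also satisfy

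$$\sum_l\gamma_lz_{kl}=\sum_i[\xi_k]_i\,\theta\mathbf e_i. \tag{3.6}$$

Choose a smooth, compactly supported function $\phi\ge0$ on this space with $\phi(0)>0$. Let $B$ be its convolution with the uniform probability measures on all the segments $[0,z_{kl}]$. Let $B_{kl}$ be the same convolution with the factor $(k,l)$ omitted. Then $B_{kl}\ge0$, $B_{kl}(0)>0$, and

$$\partial_{z_{kl}}B(u)=B_{kl}(u)-B_{kl}(u-z_{kl}).$$

A directional derivative is linear in the direction. Hence (3.5) and (3.6) give

$$\sum_{k,l}\gamma_l\big(B_{kl}(u)-B_{kl}(u-z_{kl})\big)\eta_k=0\qquad\text{for all }u. \tag{3.7}$$

For each $u\in\mathcal Z$ with $B_{kl}(u)>0$, draw an edge from $u$ to $u+z_{kl}$ with label $k$, weight $\gamma_lB_{kl}(u)/t_l$ and $\tau_e=t_l$. There are finitely many such edges. Give $u$ the potential $\iota^{-1}(u)\in\mathbb F^{2p}\subset\mathbb R^{2p}=\mathbb C^p$. The first identity in (3.4) is immediate, and (3.7) is the second one written at each vertex. The connected component of the origin contains every label. □

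We next isolate the irreducible parts of a regular family. For a subspace $S\subset\mathbb C^p$, put $\Gamma S=\sum_jC_jS$. Regularity implies $\dim\Gamma S\ge\dim S$. We call $\Gamma$ *irreducible* if this inequality is strict whenever $0\ne S\ne\mathbb C^p$.

A subspace with equality gives a block triangular form with square diagonal blocks. By induction, there are nonsingular $U,V$ such that the $UC_jV$ are block upper triangular with regular irreducible diagonal families. If $\Gamma$ is algebraic, the Nullstellensatz allows $U$ and $V$ to be chosen algebraic.

These diagonal families inherit nonresonance. Indeed, let $n_0$ be the order of a nonsingular $\Gamma$-system. If $n_0$ divides $n$, then $f_n\not\equiv0$, and $f_n$ is a constant multiple of the product of the determinants for the diagonal families. Initial forms are multiplicative, so Lemma 3.1 gives (3.2) for each factor. For other $n$, apply this to $n_0$ copies of the network joined at the ground.

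We shall also use Tarski's transfer principle [8]: a finite system of polynomial equations and inequalities with real algebraic coefficients has a real algebraic solution whenever it has a real solution. The separation step in the next proof is analogous to those in [14, 20].

**Lemma 3.4.** *Let $\Gamma$ be regular, algebraic, irreducible and nonresonant. Then there is a nonsingular algebraic $X$ such that the matrices $\mathrm H(XC_j)$ are positive semidefinite and not all zero.*

*Proof.* Suppose first that no $X$, singular or not, has the required positivity. Then the real subspace $\{(\mathrm H(XC_j))_j\}$ meets the cone of positive semidefinite tuples only at zero. By separation, it is orthogonal to a tuple of positive definite matrices $Y_j$. Thus $\sum_jC_jY_j=0$, and the $Y_j$ can be chosen algebraic.

For small rational $\delta>0$, the matrices

$$Y_j'=Y_j-\frac{\delta}{1+d\delta}\sum_iY_i$$

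are positive definite, and $Y_j=Y_j'+\delta\sum_iY_i'$. Their Cholesky factors give a common list of nonzero algebraic vectors $\xi_k$ such that $Y_j=\sum_ky_{jk}\xi_k\xi_k^*$ with all $y_{jk}>0$.

Apply Lemma 3.3 with $\eta_k=\sum_jy_{jk}C_j\xi_k$. Replace each edge $e$ by $d$ parallel edges, the one of type $j$ having weight $w_ey_{jk(e)}$. Ground one vertex and subtract its potential. By (3.4), the resulting network has a nonzero null vector.

Let $n_0$ be the order of a nonsingular network. Replace each vertex by $n_0$ twins with the same potential, and each edge by the $n_0^2$ corresponding edges with the same weight. Join twins of the same vertex by unit edges of all types, and merge the twins of the ground. The potential is still a null vector, and all weights are positive.

However, the determinant of this network is not identically zero as a polynomial in its weights. Take a spanning tree of the original graph, rooted at the ground. For every other vertex, place the nonsingular network of order $n_0$ on its twins, using one twin of its parent as the local ground. Set all remaining weights to zero. In terms of differences from the local grounds, the matrix is block diagonal with nonsingular blocks. We have found a nonzero polynomial with a positive zero, which contradicts (3.2).

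Thus $X\ne0$ exists, and by transfer it can be chosen algebraic. For any accretive $B$, the equation $Bu=0$ implies $\mathrm H(B)u=0$, so that

$$\operatorname{null}(B)=\operatorname{null}(B^*)=\operatorname{range}(B)^\perp. \tag{3.8}$$

Applying this to $B=XC_j$ gives $C_j\operatorname{null}(X^*)\subset\operatorname{null}(X)$. These two null spaces have equal dimension, so irreducibility forces them to be zero. □

In the next two lemmas, $\Gamma$ satisfies the hypotheses of Lemma 3.4 and has been multiplied by $X$. Thus the $C_j$ are accretive and some $\mathrm H(C_{j_0})$ is nonzero.

**Lemma 3.5.** *There is a matrix $E$ with $\mathrm H(E)\succ0$ such that $(C_1,\dots,C_d,E)$ is nonresonant.*

*Proof.* For a nonsingular network and a vertex $v$, call the $p\times p$ block $R=(A^{-1})_{vv}$ a *resistance*. Resistances are accretive, and they add when networks are connected in series. We claim that for every $\eta\ne0$ some resistance satisfies $\eta^*\mathrm H(R)\eta>0$.

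Fix a nonsingular network with matrix $A_0$ and order $n_0$. Let $S$ be the span of all vectors

$$R_0C_{j_1}R_1\cdots C_{j_k}R_k\eta,\qquad k\ge0,\quad R_i=(A_0^{-1})_{u_iv_i}, \tag{3.9}$$

and put $S'=\mathbb C\eta+\Gamma S$. The matrix $A_0^{-1}$ maps $S'\otimes\mathbb C^{n_0}$ into $S\otimes\mathbb C^{n_0}$. Hence $0<\dim S'\le\dim S$, and irreducibility gives $S=\mathbb C^p$. In particular, some vector (3.9) is not annihilated by $\mathrm H(C_{j_0})$.

Take copies $0,\dots,k$ of the network. For $i=1,\dots,k$, insert in $K_{j_i}$ a symmetric pair of entries $s$, linking $v_{i-1}$ in copy $i-1$ to $u_i$ in copy $i$. Let $u$ be the vertex $u_0$ of copy $0$, and $v$ the vertex $v_k$ of copy $k$. The Neumann series gives

$$(A^{-1})_{uv}=(-s)^kR_0C_{j_1}\cdots C_{j_k}R_k+O(s^{k+1}).$$

Thus $\mathrm H(C_{j_0})(A(w)^{-1})_{uv}\eta$ is a nonzero rational function of the weights of the complete network. Choose $w>0$ at which $A(w)$ is nonsingular and this function is nonzero. Let $x=A(w)^{-1}(\eta\otimes\mathbf e_v)$, and let $e$ be the edge of type $j_0$ from $u$ to the ground. Then

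$$\eta^*\mathrm H(R)\eta=\operatorname{Re}(x^*Ax)\ge w_e\,x_u^*\mathrm H(C_{j_0})x_u>0,$$

which proves the claim.

A series connection of at most $p$ such networks has $\mathrm H(R)\succ0$. Put $E=R^{-1}$. Since $R$ is nonsingular, so is the block of $A$ belonging to the interior vertices, and the corresponding Schur complement is $E$.

An edge with coupling matrix $E$ and weight $s>0$ can therefore be replaced by this fixed network, with its weights multiplied by $s$. The replacement multiplies the determinant by a nonzero constant times a fixed power of $s$. Hence (3.2) holds for the enlarged family. □

**Lemma 3.6.** *Split the edges of a network with positive weights into sets $\mathcal O$ and $\mathcal S$, with matrices $A_{\mathcal O}$ and $A_{\mathcal S}$. Put*

$$\mathcal V=\operatorname{null}(A_{\mathcal S}),\qquad \mathcal M=\{x\in\mathcal V:\ y^*A_{\mathcal O}x=0\text{ for all }y\in\mathcal V\}.$$

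*Then $C_{j(e)}\nabla_ex=0$ for all $x\in\mathcal M$ and $e\in\mathcal O$. In particular, every network with positive weights satisfies*

$$\operatorname{null}(A)=\{x:\ C_{j(e)}\nabla_ex=0\text{ for all }e\}. \tag{3.10}$$

*Proof.* We allow edges of the type $E$ from Lemma 3.5, and first show that $\dim\mathcal M$ does not depend on the positive weights in $\mathcal O$.

By (3.8), an accretive $B$ is unitarily similar to $0\oplus B_1$ with $B_1$ nonsingular. If the columns of $Q$ are an orthonormal basis of $\operatorname{null}(B)$, then for every $G$,

$$\det(tB+G)=t^{\operatorname{rank}B}\big(\det B_1\,\det(Q^*GQ)+O(1/t)\big),\qquad t\to\infty. \tag{3.11}$$

Fix two choices of positive weights in $\mathcal O$. By nonresonance, the two values of

$$|\det(tA_{\mathcal S}+A_{\mathcal O}+sE\otimes I)|$$

are within a constant factor of each other, uniformly in $s,t>0$. Apply (3.11) with $B=A_{\mathcal S}$. It follows that the two polynomials

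$$s\longmapsto\det\big(Q^*A_{\mathcal O}Q+sQ^*(E\otimes I)Q\big)$$

vanish to the same order at $s=0$. Now $Q^*A_{\mathcal O}Q$ is accretive, and every compression of $E\otimes I$ is nonsingular. A second application of (3.11), with $t=1/s$, shows that this order is $\dim\mathcal M$.

Next let $e\in\mathcal O$ join $a$ to $b$, with type $j$ and weight $w$. We replace it by a Wheatstone bridge with two new vertices $u,u'$ and a parameter $0<\tau<1$. The edges $au$, $ub$, $au'$, $u'b$ have type $j$ and respective weights

$$\frac w{2\tau},\qquad\frac w{2(1-\tau)},\qquad w,\qquad w.$$

The edge $uu'$ has type $E$ and weight one. All five edges are placed in $\mathcal O$. Let $\mathcal M_\tau$ be the space $\mathcal M$ of the new network.

For $x\in\mathcal M_\tau$, the identity $\operatorname{Re}(x^*A_{\mathcal O}x)=0$ forces $x_u=x_{u'}$. The equations at $u$ and $u'$ then read

$$C_jx_u=C_j\big((1-\tau)x_a+\tau x_b\big),\qquad C_jx_u=\tfrac12C_j(x_a+x_b).$$

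When they hold, the bridge carries the same total current $wC_j(x_b-x_a)$ as the original edge. Consequently,

$$\dim\mathcal M_\tau=\dim\operatorname{null}(C_j)+\dim\{x\in\mathcal M:\ (\tau-\tfrac12)C_j\nabla_ex=0\}.$$

The left side is independent of $\tau$. Comparing $\tau=\frac12$ with $\tau=\frac13$ proves the assertion. Taking $\mathcal S=\emptyset$ gives (3.10). □

We can now describe the nonresonant families.

**Theorem 3.3.** *Let $\Gamma$ be regular, algebraic and nonresonant. Then there are nonsingular $U,V$ such that the $UC_jV$ are block upper triangular for a common partition and all their diagonal blocks are sectorial.*

*Proof.* It suffices to treat an irreducible family, normalized by Lemma 3.4. Let $\mathcal N_j=\operatorname{null}(C_j)$, and let $\Pi_j$ be the orthogonal projection onto it. By (3.8), $\operatorname{range}(C_j)=\mathcal N_j^\perp$. The complex linear space

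$$\mathcal X=\{X:\ \Pi_jXC_j=0\text{ for all }j\}$$

contains $I$. We claim that some $X\in\mathcal X$ makes every $\mathrm H(XC_j)$ positive definite on $\mathcal N_j^\perp$. After adding a small positive multiple of $I$, this $X$ is nonsingular and all $XC_j$ are sectorial, as required.

If the claim fails, separation gives matrices $Y_j\succeq0$, not all zero, with $\operatorname{range}(Y_j)\subset\mathcal N_j^\perp$ and

$$\operatorname{tr}\Big(X\sum_jC_jY_j\Big)=0\qquad\text{for all }X\in\mathcal X.$$

By the definition of $\mathcal X$, there are then matrices $Z_j$ with

$$\sum_jC_jY_j+\sum_jC_jZ_j\Pi_j=0.$$

By transfer, the $Y_j$ and $Z_j$ can be chosen algebraic. Spectral decompositions of the $Y_j$ and $\Pi_j$ turn this identity into $\sum_k\eta_k\xi_k^*=0$, with nonzero algebraic $\xi_k$. Each pair has a type $j$ and is of one of two kinds:

(a) $\xi_k\in\mathcal N_j^\perp$ and $\eta_k=C_j\xi_k\ne0$;

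(b) $\xi_k\in\mathcal N_j$ and $\eta_k\in\mathcal N_j^\perp$.

At least one pair is of kind (a).

Take the network and potential $x$ from Lemma 3.3, ground a vertex, and subtract its potential. Put the edges of kind (a) in $\mathcal O$ and those of kind (b) in $\mathcal S$. Then $x\in\mathcal V$.

If $y\in\mathcal V$, then (3.10), applied to $A_{\mathcal S}$, gives $\nabla_ey\in\mathcal N_{j(e)}$ for $e\in\mathcal S$. These edges therefore contribute nothing to the sum in (3.4), and the remaining terms give $y^*A_{\mathcal O}x=0$. Thus $x\in\mathcal M$. But $C_{j(e)}\nabla_ex=\tau_e\eta_{k(e)}\ne0$ on the nonempty set $\mathcal O$, contradicting Lemma 3.6. □

It remains to treat sectorial blocks. We use two standard facts about the lattice generated by finitely many subspaces of $\mathbb C^p$ under sums and intersections.

- If the lattice is distributive, there is a basis of $\mathbb C^p$ such that each of the subspaces is spanned by some of the basis vectors [18, Chapter 1, Proposition 7.1].
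- If it is not distributive, then, being modular, it contains three distinct subspaces $\mathcal U_1,\mathcal U_2,\mathcal U_3$ with a common pairwise intersection $\mathcal U_-$ and a common pairwise sum $\mathcal U_+$ [7].

Distributivity of null spaces also appears in the analysis of subspace correction in [6]. Part (ii) below follows the strategy of [16], encoding additions by zero-energy states. The addition itself is the classical construction of von Staudt.

**Lemma 3.7.** *Let $\Gamma$ be regular and block upper triangular, with sectorial diagonal blocks.*

*(i) If the null spaces in each diagonal family generate a distributive lattice, then $\Gamma$ is a PMHSS family.*

*(ii) Otherwise $\Gamma$ is universal.*

*Proof.* For (i), a congruence in each diagonal family turns all null spaces into coordinate subspaces and preserves sectoriality. Then $\widehat C_j=D_j\widehat C_jD_j$ and $\mathrm H(\widehat C_j)\succeq\gamma D_j$, with diagonal zero-one matrices $D_j$ and some $\gamma>0$. For small $\omega>0$,

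$$\|D_j-\omega\widehat C_j\|^2\le1-2\omega\gamma+\omega^2\|\widehat C_j\|^2<1.$$

This is (2.1).

For (ii), regularity implies that the null spaces in each diagonal family have zero intersection. The sum of the members of that family therefore has positive definite Hermitian part. In the system constructed below, all $K_j$ satisfy $sI\preceq K_j\preceq\Lambda^cI$, where $1/s$ is polynomial in $\Lambda$. Block back substitution then bounds $\|A^{-1}\|$ and $\chi$ by a polynomial in $\Lambda$.

We shall support the right-hand side in the rows of one nondistributive diagonal family. The corresponding part of the solution then solves the system for that family alone. So we let $C_j$ denote the members of that family and put $C=\sum_jC_j$.

Call $\sum_ew_e(\nabla_ex)^*\mathrm H(C_{j(e)})\nabla_ex$ the *energy* of $x$. For every $\mathcal U$ in the lattice there is a two-terminal network with unit weights in which a potential difference extends to a state of zero energy exactly when it belongs to $\mathcal U$. Indeed, a single edge realizes $\operatorname{null}(C_j)$, series connection realizes sums, and parallel connection realizes intersections. We call this network a *$\mathcal U$-link*.

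An *adder* has terminals $\alpha,\beta,\gamma$, two further vertices $u,v$, and the following links:

$$\mathcal U_1:\ 0\alpha,\ 0\beta,\ 0\gamma,\ uv;\qquad \mathcal U_2:\ u\beta,\ v\gamma;\qquad \mathcal U_3:\ 0u,\ v\alpha.$$

Identify $\mathcal U_+/\mathcal U_-$ with $\mathbb C^r\oplus\mathbb C^r$, so that $\mathcal U_1,\mathcal U_2,\mathcal U_3$ become the first summand, the second summand and the diagonal. In a state of zero energy, the links force, modulo $\mathcal U_-$,

$$x_\alpha=(a,0),\quad x_\beta=(a',0),\quad x_u=(a',a'),\quad x_v=(a+a',a'),\quad x_\gamma=(a+a',0).$$

Conversely, any $x_\alpha,x_\beta\in\mathcal U_1$ and $x_\gamma=x_\alpha+x_\beta$ extend linearly to a state of zero energy.

Choose $\xi\in\mathcal U_1\setminus\mathcal U_-$ and a linear functional $\lambda$ with $\lambda(\xi)=1$ and $\lambda(\mathcal U_-)=0$. The functional $\lambda(x_\gamma-x_\alpha-x_\beta)$ vanishes on the null space of a fixed positive semidefinite form. Hence, for all states,

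$$|\lambda(x_\gamma-x_\alpha-x_\beta)|^2\le c\cdot(\text{energy of the adder}). \tag{3.12}$$

Now consider $My=g$. Scaling and rounding to $\ell=O(\log\Lambda)$ bits changes the solution by a relative amount at most $\varepsilon/4$. We may thus assume that $M$ has integer entries of modulus at most $2^\ell$, and that $\|M^{-1}\|\le\Lambda^c$.

The map $y\mapsto My$ is computed by $O(m\ell)$ additions and subtractions: double each input $\ell$ times, and then accumulate the signed binary terms of each row. Create a vertex for each input and each computed value, with the ground representing zero, and an adder for each operation. Join each output vertex to the ground by unit edges of all types. Join every vertex to the ground by edges of all types with weight $s$. The right-hand side $b$ is $g_iC\xi$ at the $i$th output and zero elsewhere.

Run the computation on $y=M^{-1}g$, multiply its values by $\xi$, and extend them through the adders with zero energy. The resulting potential $x^\circ$ satisfies $\|x^\circ\|\le\Lambda^c\|y\|$. By sectoriality no current flows in the adders, so

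$$Ax^\circ=b+s(C\otimes I)x^\circ.$$

Put $h=x^\circ-A^{-1}b$, and let $\mathcal E(h)$ be its energy on the unit edges. Then

$$\mathcal E(h)+s\,\lambda_{\min}(\mathrm H(C))\|h\|^2\le s\|C\|\,\|x^\circ\|\,\|h\|,$$

and hence $\mathcal E(h)\le cs\|x^\circ\|^2$.

By (3.12), the numbers $\lambda(h_v)$ satisfy every instruction up to an error $\sqrt s\,\Lambda^c\|y\|$. Because of the unit edges to the ground, they also vanish at the outputs up to such an error. An error in one instruction is amplified at each output by at most $2^{\ell+1}$. The vector $h_{\rm in}$ of their values at the inputs therefore satisfies

$$\|h_{\rm in}\|\le\|M^{-1}\|\,\|Mh_{\rm in}\|\le\sqrt s\,\Lambda^c\|y\|,$$

with $c$ independent of $s$. Take $s$ to be a sufficiently high fixed power of $1/\Lambda$. Applying $\lambda$ to the input potentials of the solution then recovers $y$ with relative error at most $\varepsilon/4$. The solution of the full block system has norm at most $\Lambda^c\|y\|$, so inverse-polynomial relative accuracy again suffices. □

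*Proof of Theorem 3.2.* If $\Gamma$ is resonant, Lemma 3.2 applies. Otherwise Theorem 3.3 puts it in the form required by Lemma 3.7, and case (i) of that lemma is excluded by hypothesis. The fixed transformations $U,V$ affect only constants. This proves (i).

For (ii), we apply either reduction to a circulant system. Let $S$ be the cyclic shift of order $N$, with indices $0,\dots,N-1$, and put

$$M=\mu(S),\qquad \mu(z)=1-2(z+z^{-1}),\qquad g=\mathbf e_0,\qquad\varepsilon=N^{-2}.$$

The zeros of $\mu$ are $z_0=(1+\imath\sqrt{15})/4$ and $\bar z_0$. They lie on the unit circle. They are not roots of unity, because $z_0+z_0^{-1}=\frac12$ is not an algebraic integer.

Since $|z_0^{N+1}-z_0^N|>1$, we have $|z_0^N-1|\ge\frac12$ for infinitely many $N$. For these $N$, every $N$th root of unity is at distance at least $1/(2N)$ from both zeros. Hence $\|M\|\|M^{-1}\|=O(N)$.

Both reductions respect the cyclic symmetry. In Lemma 3.7 no rounding is needed, and we take $\ell=1$ and the same order of operations in every row. The resulting network consists of $N$ identical cells with $n_1$ vertices each, where $n_1$ is independent of $N$. Its edges lie within a cell, join neighboring cells, or go to the ground. The right-hand side is supported in cell $0$, and $\widetilde y_i$ is read from cell $i$ by a linear functional independent of $i$. Moreover, $\chi\le N^c$.

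Under the discrete Fourier transform, every matrix $K$ allowed in Definition 2.3 becomes multiplication by

$$K(z)=\sum_ew_e\,\gamma_e(z)\gamma_e(z^{-1})^T,\qquad w_e\ge0.$$

Here each $\gamma_e(z)$ has the form $\mathbf e_u$, $\mathbf e_u-\mathbf e_v$ or $\mathbf e_u-z\mathbf e_v$. The Cauchy–Binet formula gives

$$\det K(z)=\sum_J\Big(\prod_{e\in J}w_e\Big)\Delta_J(z)\Delta_J(z^{-1}),$$

where $\Delta_J$ is the determinant of $n_1$ of these columns.

Every nonzero $\Delta_J$ is a signed monomial times factors $1-z^l$ with $l\ge1$; compare [11]. To verify this, expand along rows or columns with a single nonzero entry. What remains is a union of cycles, each contributing a difference of two monomials.

Thus $\Delta_J(z_0)\Delta_J(z_0^{-1})=|\Delta_J(z_0)|^2>0$ for each of the finitely many nonzero $\Delta_J$. All these products have positive real part on a fixed disc $\mathcal D$ around $z_0$, with $0\notin\mathcal D$. Consequently, for every nonsingular admissible $K$, the function $K(z)^{-1}$ has no pole in $\mathcal D$.

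After $k$ steps of a real-solve method, all available vectors have transforms given by rational functions with a common denominator. Their degrees are $O(k+1)$, and they have no poles in $\mathcal D$. The same holds for the transform $r(z)$ of $\widetilde y$. Hence $\varphi=1-\mu r$ has degree at most $q=c(k+1)$ and satisfies $\varphi(z_0)=1$.

If the method reaches the accuracy required by the reduction, then $\|M\widetilde y-g\|=O(1/N)$. For large $N$, Parseval's identity gives

$$|\varphi(\omega)|\le\tfrac12\qquad\text{whenever }\omega^N=1. \tag{3.13}$$

Fix a short closed arc $\mathcal I\subset\mathcal D$ of the unit circle around $z_0$. We need the Markov-type inequality

$$\max_{\mathcal I}|\varphi'|\le cq^2\max_{\mathcal I}|\varphi|. \tag{3.14}$$

To prove it, map $\mathcal I$ to $[-1,1]$ by a fixed Möbius transformation, and substitute $(\zeta+\zeta^{-1})/2$ for the new variable. The resulting function has at most $q$ poles in $|\zeta|<1$, all at a fixed positive distance from the unit circle. Multiply it by the Blaschke product of these poles and apply the maximum principle. This bounds the function by $c\max_{\mathcal I}|\varphi|$ on an annulus $1-1/(cq)\le|\zeta|\le1$. The image of that annulus contains a neighborhood of $[-1,1]$ of radius $1/(cq^2)$, and Cauchy's estimate gives (3.14).

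The maximum of $|\varphi|$ on $\mathcal I$ is at least one, and it is attained within distance $2\pi/N$ of an $N$th root of unity in $\mathcal I$. By (3.13) and (3.14), $cq^2/N\ge\frac12$. Since $n=n_1N$, it follows that $k\ge\sqrt n/c$ for large $n$. □

## 4 Criteria and Examples

In several common situations, Definition 2.1 reduces to a simple test.

**Corollary 4.1.** *Let $\Gamma$ be regular and algebraic.*

*(i) If $d=2$, then $\Gamma$ is a PMHSS family if and only if $\det(C_1+tC_2)\ne0$ for all $t>0$.*

*(ii) If all $C_j$ are nonsingular, then $\Gamma$ is a PMHSS family if and only if the linear matrix inequalities $\mathrm H(XC_j)\succ0$, $j=1,\dots,d$, have a solution $X$.*

*(iii) If all $C_j$ are sectorial, then $\Gamma$ is a PMHSS family if and only if their null spaces generate a distributive lattice.*

*In each case, $\Gamma$ is universal when the condition fails.*

*Proof.* In a regular PMHSS family, Theorem 3.1(i) implies $\sum_jD_j\succ0$. Since $\mathrm H(\widehat C_j)\succeq(1-\sigma)D_j$, every positive combination of the $C_j$ is nonsingular. Conversely, under the condition in (i), put the pair in generalized Schur form. In each diagonal position, the nonzero members of the pair of entries lie in an open half-plane bounded by a line through the origin. Scaling that row moves them into the disc $|1-z|<1$. This proves (i).

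In (ii), a PMHSS family must have all $D_j=I$. A block diagonal similarity makes the off-diagonal blocks arbitrarily small, so we may assume that $\mathrm H(UC_jV)\succ0$. Then $X=V^{-*}U$ solves the inequalities. The converse is Lemma 3.7(i).

In (iii), sufficiency is again Lemma 3.7(i). If the lattice is not distributive, the reduction of Lemma 3.7(ii) applies, and so does the proof of Theorem 3.2(ii). That lower bound is incompatible with Theorem 3.1(i), so $\Gamma$ is not a PMHSS family.

The last assertion follows from Theorem 3.2(i). □

**Example 4.1.** The real form of (1.2) has the matrix

$$\begin{pmatrix}W+K&-T\\T&W\end{pmatrix},\qquad\text{so that}\qquad \Gamma=(I,\ J,\ \mathbf e_1\mathbf e_1^T),\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

By Corollary 4.1(i), any two of these three matrices form a PMHSS family. The pair $(I,J)$ is the case treated in [4, 5].

The full family is irreducible, because $J$ and $\mathbf e_1\mathbf e_1^T$ have no common eigenvector. If it were a PMHSS family, the matrix $X=V^{-*}U$ would make $\mathrm H(XJ)$ positive definite and $X\mathbf e_1\mathbf e_1^T$ accretive. By (3.8), the latter property gives $\mathbf e_2^TX\mathbf e_1=0$. But then $\mathbf e_2^TXJ\mathbf e_2=0$, a contradiction. The family is therefore universal, although every one of its systems has positive semidefinite symmetric part.

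**Example 4.2.** Let $p=d=3$ and $C_j=I+3\mathbf e_j\mathbf e_{j+1}^T$, with indices taken modulo $3$. Then

$$\det\Big(\sum_jt_jC_j\Big)=(t_1+t_2+t_3)^3+27t_1t_2t_3,$$

so every nonzero nonnegative combination is nonsingular. Fourier analysis with commuting $K_j$ therefore detects no obstruction to a robust preconditioner.

However, $\sum_jC_j^{-1}=3I-3\sum_j\mathbf e_j\mathbf e_{j+1}^T$ is singular. If all $\mathrm H(XC_j)$ were positive definite, then so would be all $\mathrm H(C_j^{-1}X^{-1})$, and this sum would be nonsingular. By Corollary 4.1(ii), the family is universal.

**Example 4.3.** The two-commodity family

$$\mathbf e_1\mathbf e_1^T,\qquad \mathbf e_2\mathbf e_2^T,\qquad(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^T$$

has three distinct lines in $\mathbb C^2$ as its null spaces. It is the smallest nondistributive case of Corollary 4.1(iii). Its hardness is due to Kyng and Zhang [16].

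## 5 Concluding Remarks

For regular algebraic coupling families on arbitrary weighted graphs, the PMHSS construction, combined with a fixed change of variables and block triangular structure, covers every family that admits a robust real-solve method. Unless all nonsingular sparse systems can be solved in nearly linear time, it also covers every family that admits a nearly linear solver of any kind. Membership in the class is decidable, because Definition 2.1 involves only finitely many partitions, zero-one matrices and semialgebraic conditions.

The hardness statements are worst-case results. They use freely chosen graphs and weights of polynomial contrast, and they do not exclude fast solvers for particular meshes or coefficient ranges. The bound in Theorem 3.2(ii) applies only to the methods of Definition 2.3. Algebraicity is needed only to construct the lattice in Lemma 3.3, and we do not know whether Theorem 3.2 holds for all families with transcendental entries.
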